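# Lot-size error of a basket VWAP trade with stock-specific volume curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper bounds the error that indivisible lots add to the optimal static execution of a basket VWAP trade, in the model of Konishi (2002) with monotone target schedules. Let $D$ be the sum of the residual variances obtained by repeatedly removing the riskiest stock and regressing the others on it. Suppose that the volume intensity of each stock is within a fixed factor of a common clock, which also dominates the flow of price variance. We show that the error is then at most a constant times $D$. The volume curves may all differ and need not be smooth. The constant is independent of the number of stocks, the order sizes, and the covariance matrix. When covariance varies over time only by a scalar factor, suitable order sizes attain the order $D$, for every covariance matrix and every such family of curves. For arbitrary monotone curves, the error of an order of $m$ lots is $O(D\log^2 2m)$, and in some examples it is at least of order $D\log m$.

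*JEL classification:* G23; G24

*Keywords:* VWAP trade; Basket trade; Indivisible lots; Vector balancing

## 1. Introduction

In a basket VWAP trade, a broker buys several stocks and is evaluated against their volume-weighted average prices. If shares were divisible, the broker could follow a fractional target schedule exactly. Whole lots force a deviation from that target. This paper studies how much of the resulting risk can be removed by coordinating execution times across stocks.

The question is difficult for three reasons. First, the rounding errors of correlated stocks can either accumulate or cancel. Second, a purchase cannot be undone and the order sizes are fixed, so a stock is available as a hedge only to a limited extent. Third, each stock has its own intraday volume curve, so the composition of the target changes throughout the day.

Konishi (2002) solves the single-stock problem by rounding the target to the nearest lot. For a basket, his Proposition 5 reduces the problem to single-variable optimizations once the sequence of executions is given. It leaves a search over sequences and does not bound the optimal error. His example with two stocks, one lot of each, and identical volume curves shows that spreading out executions helps. McCulloch and Kazakov (2007), Guéant and Royer (2014), Frei and Westray (2015), Busseti and Boyd (2015), and Mitchell et al. (2020) add drift, market impact, or dynamic revision, but treat a single divisible asset.

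The closest quantitative results concern the Steinitz problem of ordering vectors so that their partial sums stay near a straight line. Following Banaszczyk (2012) and Dutta et al. (2026), OpenAI (2026) proves that vectors in the Euclidean unit ball of $\mathbb R^d$ with zero sum can be ordered with all partial sums $O(\sqrt d)$. Kulkarni et al. (2023) construct random signs with subgaussian partial sums. Combined with the rearrangement device of Chobanyan (1994), their result gives a mean square bound of the order of the least sum of squared semiaxes of a centered ellipsoid containing the vectors. A straight line corresponds to identical volume curves. The rearrangement device moves lots across the whole day and does not preserve a curved target.

This paper treats curved targets. If the volume intensities are comparable in the sense of Assumption 3, we determine the worst-case error over order sizes up to a factor that depends only on the comparability constant. The answer never exceeds the ellipsoid quantity and can be smaller by a factor of order $\log N$ for $N$ stocks. We also show that some condition on the curves is necessary. Our bounds concern the time-integrated squared error, which is Konishi's objective, and they do not imply the uniform bounds of the Steinitz literature.

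Section 2 sets up the problem. Section 3 treats comparable volume curves, and Section 4 treats arbitrary ones. Section 5 concludes. Proofs are in the appendices.

## 2. Formulation of optimal slicing: multiple-stock case

A trader buys $v_i\ge1$ lots of stock $i$ $(i=1,\dots,N)$ during $[0,T]$. Put $m=\sum_iv_i$. A *schedule* is a nondecreasing function $n:[0,T]\to\mathbb Z_+^N$ with $n(T)=v$.

Let $V_i(t)$ be accumulated market volume, $\sigma_i$ the price volatility of a lot, and $\rho_{ij}$ the price correlation. We take as our objective Eq. (7) of Konishi (2002), his approximation to the expected squared execution error. Multiplied by $m^2$, it is

$$J(n)=\int_0^TE\big[(n(t)-Y(t))'\,\Gamma(t)\,(n(t)-Y(t))\big]\,dt,$$

where

$$Y_i(t)=v_i\frac{V_i(t)}{V_i(T)},\qquad \Gamma_{ij}=\rho_{ij}\sigma_i\sigma_j\,E\Big[\frac{V_i(T)}{V_i(T)+v_i}\cdot\frac{V_j(T)}{V_j(T)+v_j}\Big].$$

If $y(t)$ solves $E[\Gamma(t)]\,y(t)=E[\Gamma(t)Y(t)]$, completing the square gives

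$$J(n)=J(y)+L(n),\qquad L(n)=\int_0^T(n-y)'E[\Gamma]\,(n-y)\,dt. \tag{1}$$

The term $J(y)$ would remain even with divisible shares. We call $L^*=\min_nL(n)$ the *lot-size error*.

**Assumption 1.** There is such a solution with $y_i(t)=v_iF_i(t)$, where each *volume curve* $F_i$ is a distribution function on $[0,T]$.

For one stock this is Konishi's monotonicity assumption. If $\Gamma$ is uncorrelated with the volume shares, it holds with $F_i(t)=E[V_i(t)/V_i(T)]$.

**Assumption 2.** $E[\Gamma(t)]\preceq\alpha(t)\Sigma$ for a probability density $\alpha$ on $[0,T]$ and a positive semidefinite matrix $\Sigma$.

Write $\Sigma=B'B$, and let $b_1,\dots,b_N$ be the columns of $B$. Select these vectors one at a time, each time taking one farthest from the span of those already selected, with ties broken arbitrarily. Let $d_1\ge d_2\ge\cdots$ be the squared distances, and define

$$D=\sum_jd_j. \tag{2}$$

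Thus $d_j$ is the variance of the $j$th selected stock after regression on its predecessors. The $d_j$ are the pivots of the pivoted Cholesky factorization of $\Sigma$. The same definition applies to any finite list of vectors, and repeating a vector does not change $D$.

Throughout, $C$ and $c$ denote positive absolute constants, which may change from line to line.

## 3. Derivation of optimal error: comparable volume curves

### 3.1. Upper bound

**Assumption 3.** There are a distribution function $F$ on $[0,T]$ and a number $\Lambda\ge1$ such that, as measures,

$$\Lambda^{-1}dF\le dF_i\le\Lambda\,dF\quad\text{for all }i,\qquad \alpha(t)\,dt\le\Lambda\,dF.$$

Each stock may have its own U-shaped pattern, with arbitrarily many irregularities. Batch auctions are allowed as atoms of $F$. The following proposition is our main result.

**Proposition 1.** *Under Assumptions 1–3, there is a random schedule, drawn before trading starts, in which the execution time of every lot of stock $i$ has distribution $F_i$ and*

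$$E[L(n)]\le C\Lambda^{21}D.$$

*In particular, $L^*\le C\Lambda^{21}D$.*

**Proof.** See Appendix A.

In the proof, each lot starts with a probability distribution over execution times, and a Brownian motion gradually concentrates this distribution. The Brownian motions are correlated so that their effects on the basket nearly cancel. A lot contributes substantially to the error only when the other lots cannot hedge it.

Differences between the curves create risk at time scales finer than the current uncertainty about a lot's execution time. We therefore concentrate the distributions with random frequencies drawn from a heavy-tailed law, which lets the other lots hedge at those finer scales too.

### 3.2. Lower bound

**Proposition 2.** *Fix $\Sigma$, $\alpha$, and curves $F_1,\dots,F_N$ satisfying Assumption 3, and let $E[\Gamma(t)]=\alpha(t)\Sigma$. Then*

$$\frac D{12}\le\sup_vL^*\le C\Lambda^{21}D.$$

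**Proof.** See Appendix B.

In the supremum, $\Sigma$ and the curves are held fixed, which amounts to scaling market volumes with the orders. The lower bound uses widely different order sizes, so a particular basket may have a smaller error.

### 3.3. Numerical example: nested sectors

The ellipsoid quantity mentioned in Section 1 is

$$\gamma=\min\{\operatorname{tr}\Omega:\ b_ib_i'\preceq\Omega\text{ for all }i\}.$$

Testing $\Omega$ on the Gram–Schmidt basis shows that $D\le\gamma$.

Place $N=2^h$ stocks at the leaves of a binary tree. Each node at depth $p=0,\dots,h$ carries an independent factor of variance $2^{-p}$, common to the stocks below it. With one lot of each stock and uniform curves and $\alpha$, the single-stock rule buys everything at $T/2$. Its error is at least $N^2/12$.

The matrix $\Sigma$ has one eigenvalue of at least $N$ and, for each $p<h$, another $2^p$ eigenvalues of at least $N4^{-p-1}$. By the Cauchy–Schwarz inequality,

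$$\gamma\ge(\operatorname{tr}\Sigma^{1/2})^2/N\ge(1+h/2)^2.$$

On the other hand, suppose that a newly selected stock branches off from its predecessors at depth $p$. Its residual variance is then at most $2^{1-p}$. Each internal node is such a branching point once, so $D\le2+2h$. Proposition 1 therefore gives $L^*=O(\log N)$ for fixed $\Lambda$ and all order sizes, even if all $N$ curves differ.

## 4. Derivation of error bounds: arbitrary volume curves

**Proposition 3.** *Under Assumptions 1 and 2, $L^*\le CD\log^2(2m)$.*

**Proof.** See Appendix C.

One logarithm is unavoidable. It appears when groups of stocks trade in separate auctions.

**Proposition 4.** *For arbitrarily large $N$, there is a basket with one lot of each stock, satisfying Assumption 1 with $T=1$ and $E[\Gamma(t)]\equiv\Sigma\ne0$, for which*

$$L^*\ge cD\log N.$$

*The basket can be chosen to satisfy Assumption 3 with $\Lambda=2N$. Hence the factor $\Lambda^{21}$ in Proposition 1 cannot be replaced by $o(\log\Lambda)$.*

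**Proof.** See Appendix D.

## 5. Conclusion

For comparable volume curves and a covariance matrix that varies only by a scalar factor, the worst-case lot-size error of a basket has the order of the sum of residual variances $D$. The curves need be neither equal nor smooth. For arbitrary monotone curves, the worst possible additional factor lies between the orders $\log m$ and $\log^2m$.

We have not closed this last gap. We have also not optimized the constants or the power of $\Lambda$, which are too large for numerical use. The results describe how the optimal error scales, and they do not identify an exactly optimal schedule.

## Appendix A. Proof of Proposition 1

Let $\mathbb T=\mathbb R/\mathbb Z$, let $|x|$ be the distance from $x\in\mathbb T$ to $0$, and put $e_k(x)=\exp(2\pi ikx)$. Matrices carry the Frobenius norm. We prove the following statement.

*Let $b_1,\dots,b_m$ be any vectors, with $D$ as in Eq. (2). Let $f_1,\dots,f_m$ be probability densities on $\mathbb T$ with values in $[\Lambda^{-1},\Lambda]$. Then there are random points $x_\ell$ with densities $f_\ell$ such that*

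$$\sum_{k\ge1}\frac1{k^2}\,E\Big\|\sum_\ell b_\ell\big(e_k(x_\ell)-Ee_k(x_\ell)\big)\Big\|^2\le C\Lambda^{20}D. \tag{A.1}$$

Several ingredients have earlier sources. Rounding by correlated Brownian motions appears in Abbasi-Zadeh et al. (2018). Retaining concentration by bounding the covariance of the increments is the idea of sub-isotropic rounding (Bansal, 2018). Lemma 1 is a quantitative variant of the theorem of Saunderson et al. (2012) that a subspace of coherence below $1/2$ lies in the kernel of a correlation matrix. Lemma 2 uses the log-determinant potential familiar from Abbasi-Yadkori et al. (2011). The process in Section A.3 is a form of stochastic localization (Eldan, 2013), estimated by the likelihood-ratio method of Ibragimov and Has'minskii (1981).

### A.1. Choice of correlations

Let $A$ be a matrix with columns $a_1,\dots,a_m$. Let $P_\mu$ be the spectral projection of $A'A$ onto the eigenvalues greater than $\mu$, and define

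$$\mathcal N(\mu)=\#\{\ell:(P_\mu)_{\ell\ell}>1/4\}.$$

**Lemma 1.** *There is a correlation matrix $R\preceq\frac94I$, depending measurably on $A$, with $\operatorname{tr}(ARA')\le7\int_0^\infty\mathcal N(\mu)\,d\mu$.*

**Proof.** Let $\mu_\ell$ be the least $\mu\ge0$ with $(P_\mu)_{\ell\ell}\le1/4$, so that $\sum_\ell\mu_\ell=\int\mathcal N$. Write $a_\ell=s_\ell+t_\ell$, where $s_\ell$ is the $\ell$th column of $AP_{\mu_\ell}$. Then $s_\ell s_\ell'\preceq\frac14AA'$ and $\|t_\ell\|^2\le\mu_\ell$. With $\Phi=12\sum_\ell t_\ell t_\ell'$,

$$a_\ell a_\ell'\preceq\tfrac43s_\ell s_\ell'+4t_\ell t_\ell'\preceq\tfrac13(AA'+\Phi).$$

Taking inverses on the range of $A$, put $H=A'(AA'+\Phi)^{-1}A$ and $Q=I-H$. Then $0\preceq H\preceq I$ and $H_{\ell\ell}\le1/3$. Also $AQ=\Phi(AA'+\Phi)^{-1}A$. With $U=\Phi^{1/2}(AA'+\Phi)^{-1}\Phi^{1/2}$, it follows that

$$\|AQ\|^2=\operatorname{tr}\big(\Phi(U-U^2)\big)\le\tfrac14\operatorname{tr}\Phi\le3\sum_\ell\mu_\ell.$$

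Since $\sum_{j\ne\ell}H_{\ell j}^2\le H_{\ell\ell}(1-H_{\ell\ell})\le2/9$, the map

$$z\mapsto\Big(\frac{1-\sum_{j\ne\ell}H_{\ell j}^2z_j}{(1-H_{\ell\ell})^2}\Big)_{\ell}$$

sends $[0,9/4]^m$ into itself and contracts the maximum norm by a factor of at most $1/2$. At its fixed point, $R=Q\operatorname{diag}(z)Q$ has unit diagonal. Moreover, $R\preceq\frac94Q^2\preceq\frac94I$, so $\operatorname{tr}(ARA')\le\frac{27}4\sum_\ell\mu_\ell$. □

For a list $a=(a_1,\dots,a_m)$, put

$$\lambda_\ell(u)=a_\ell'(I+uAA')^{-1}a_\ell,\qquad\mathcal K(a)=\sum_\ell\int_0^\infty\lambda_\ell(u)^2du.$$

Since $(P_\mu)_{\ell\ell}\le2\lambda_\ell(1/\mu)/\mu$, we have

$$\int_0^\infty\mathcal N(\mu)\,d\mu\le64\,\mathcal K(a). \tag{A.2}$$

**Lemma 2.** *Suppose that, in some orthonormal basis, $\sum_{i\ge j}b_{\ell i}^2\le\delta_j$ for all $\ell$ and $j$. Let $a_\ell=b_\ell\otimes\phi_\ell$, where $\phi_\ell\phi_\ell'\preceq\Omega$. Then*

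$$\mathcal K(a)\le5\operatorname{tr}\Omega\sum_j\delta_j,\qquad D(a)\le10\operatorname{tr}\Omega\sum_j\delta_j.$$

The Gram–Schmidt basis allows $\delta_j=d_j$. In particular, $\mathcal K(b)\le5D$.

**Proof.** Fix $s>0$. The function $\lambda_\ell$ is nonincreasing and at most $1/u$. Let $u_\ell$ be the least $u\ge0$ with $\lambda_\ell(u)\le s$. The matrix $S(u)=\sum_\ell\min(u,u_\ell)a_\ell a_\ell'$ is at most $uAA'$, so for almost every $u$,

$$\frac d{du}\log\det(I+S(u))\ge\sum_{\ell:\,u_\ell>u}\lambda_\ell(u).$$

Let $X\succ0$ satisfy $a_\ell'Xa_\ell\le s$ for all $\ell$. Integrating, and using $\log\det G\le\operatorname{tr}(XG-I)-\log\det X$ for $G\succ0$, we obtain

$$\sum_\ell\int_0^\infty(\lambda_\ell-s)_+\,du\le\log\det(I+S(\infty))-s\sum_\ell u_\ell\le\operatorname{tr}(X-I-\log X). \tag{A.3}$$

Restrict $\Omega$ to its range and diagonalize it, with eigenvalues $\omega_k>0$. Take $X$ diagonal in the product basis, with entries

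$$X_{jk}=\big(1+(\pi\delta_j\omega_k/2s)^2\big)^{-1}.$$

The interval between $\sum_{i>j}b_{\ell i}^2$ and $\sum_{i\ge j}b_{\ell i}^2$ has length $b_{\ell j}^2$ and lies below $\delta_j$. Hence

$$\sum_jb_{\ell j}^2X_{jk}\le\int_0^\infty\frac{dt}{1+(\pi t\omega_k/2s)^2}=\frac s{\omega_k}.$$

As $\sum_k\phi_{\ell k}^2/\omega_k\le1$, this $X$ is admissible. Further,

$$\int_0^\infty(X_{jk}-1-\log X_{jk})\,ds=\frac{\pi\delta_j\omega_k}2\int_0^\infty\Big(\frac{\log(1+z^2)}{z^2}-\frac1{1+z^2}\Big)dz=\frac{\pi^2}4\delta_j\omega_k.$$

Since $\lambda^2=2\int_0^\infty(\lambda-s)_+ds$ and $\pi^2/2<5$, integrating Eq. (A.3) proves the first bound.

For the second, number the $a_j$ in their order of selection, with pivots $d_j(a)$, and repeat $a_j$ exactly $w_j=2^{m-j}$ times. The Cauchy–Schwarz inequality with the $j$th Gram–Schmidt vector gives, for this longer list,

$$\lambda_j(u)\ge\frac{d_j(a)}{1+2uw_jd_j(a)}.$$

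So the longer list has $\mathcal K\ge D(a)/2$, and the first bound applies to it. □

### A.2. Coupled Brownian motions

Call a continuous martingale $W=(W_1,\dots,W_m)$, started at zero, *admissible* if $d\langle W\rangle=R(r)\,dr$ for predictable correlation matrices $R(r)\preceq\frac94I$. Here $r$ is an auxiliary time in a bounded interval. Each $W_\ell$ is then a standard Brownian motion in the joint filtration.

**Lemma 3.** *Let $W$ be admissible, and let $X_\ell$ be a function of the path of $W_\ell$ alone.*

*(a) If the $X_\ell$ are square integrable with values in a separable Hilbert space, then*

$$E\Big\|\sum_\ell(X_\ell-EX_\ell)\Big\|^2\le\frac94\sum_\ell E\|X_\ell\|^2.$$

*(b) If the $X_\ell$ are positive semidefinite matrices with $\eta_\ell=\operatorname{tr}X_\ell\le1$ and $\sum_\ell EX_\ell\preceq I$, then*

$$E\operatorname{tr}\Big(\sum_\ell(X_\ell-EX_\ell)\Big)^4\le C\sum_\ell E\eta_\ell^3.$$

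**Proof.** By martingale representation, $X_\ell=EX_\ell+\int G_\ell\,dW_\ell$ with $G_\ell$ adapted to $W_\ell$. Itô's isometry gives (a).

For (b), let $Z_r=\sum_\ell\int^rG_\ell\,dW_\ell$, with terminal value $Z$. Put $U_\ell=\int G_\ell^2dr$ and $U=\sum_\ell U_\ell$. Diagonalizing $R$ shows that $\sum_{\ell,j}R_{\ell j}G_\ell G_j\preceq\frac94\sum_\ell G_\ell^2$. For symmetric $G$, the second-order term of $\operatorname{tr}(Z_r+G)^4$ is at most $6\operatorname{tr}(Z_r^2G^2)$. Itô's formula and $Z_r^2\preceq E[Z^2\mid\mathcal F_r]$ therefore give

$$E\operatorname{tr}Z^4\le\tfrac{27}2E\operatorname{tr}(Z^2U).$$

By the Cauchy–Schwarz inequality and (a),

$$E\operatorname{tr}Z^4\le CE\|U\|^2\le C\|EU\|^2+C\sum_\ell E(\operatorname{tr}U_\ell)^2.$$

We have $EU_\ell\preceq E[\eta_\ell X_\ell]$. With tildes denoting independent copies, $2\eta_\ell\tilde\eta_j\le\eta_\ell^2+\tilde\eta_j^2$ yields

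$$\|EU\|^2\le\sum_{\ell,j}E\big[\eta_\ell\tilde\eta_j\operatorname{tr}(X_\ell\tilde X_j)\big]\le\sum_\ell E\Big[\eta_\ell^2\operatorname{tr}\Big(X_\ell\sum_jEX_j\Big)\Big]\le\sum_\ell E\eta_\ell^3.$$

Finally, let $\tau_r=\int^r\|G_\ell\|^2$, with terminal value $\tau=\operatorname{tr}U_\ell$. Since $E[\tau-\tau_r\mid\mathcal F_r]\le E[\eta_\ell^2\mid\mathcal F_r]$,

$$E\tau^2=2E\int(\tau-\tau_r)\,d\tau_r\le2E[\eta_\ell^2\tau].$$

Hence $E\tau^2\le4E\eta_\ell^4\le4E\eta_\ell^3$. □

**Lemma 4.** *Let $W$ be admissible, and let $a_\ell$ be a bounded vector depending on $W_\ell$ alone. For $\mu>0$, put*

$$\bar S=E[AA'],\qquad\eta_\ell=a_\ell'(\bar S+\mu I)^{-1}a_\ell,\qquad g(\eta)=\min(\eta,\eta^3).$$

*Then $E\mathcal N(\mu)\le C\sum_\ell Eg(\eta_\ell)$.*

**Proof.** Let $X_\ell=(\bar S+\mu I)^{-1/2}a_\ell a_\ell'(\bar S+\mu I)^{-1/2}$. Split it as $X_\ell^-+X_\ell^+$ according as $\eta_\ell\le1/32$ or not. Let $s$ be the number of eigenvalues of $\sum_\ell(EX_\ell-X_\ell)$ above $1/2$. This matrix is at most $\sum_\ell(EX_\ell^--X_\ell^-)+\sum_\ell EX_\ell^+$, so Weyl's inequality gives

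$$s\le4^4\operatorname{tr}\Big(\sum_\ell(X_\ell^--EX_\ell^-)\Big)^4+4\sum_\ell\operatorname{tr}EX_\ell^+.$$

By Lemma 3(b), $Es\le C\sum_\ell Eg(\eta_\ell)$.

On a subspace of codimension $s$, we have $z'(\bar S+\mu I)z\le2z'(AA'+\mu I)z$. If $z$ also lies in the spectral subspace of $AA'$ above $\mu$, then

$$(a_\ell'z)^2\le\eta_\ell\,z'(\bar S+\mu I)z\le4\eta_\ell\|A'z\|^2.$$

These vectors $A'z$ form a subspace of codimension at most $s$ in the range of $P_\mu$. Thus $P_\mu$ is the sum of a projection with diagonal entries at most $4\eta_\ell$ and a projection of rank at most $s$. It follows that $\mathcal N(\mu)\le\#\{\ell:\eta_\ell>1/32\}+8s$. □

### A.3. Localization of one lot

Fix an integer $M\ge1$. Put $r_j=j/M$, $\delta=1/5000$, and $q(r)=e^{\delta r}$. For $j\ge0$, draw independent functions

$$h_j(x)=\cos(2\pi k_jx+\vartheta_j).$$

The phase $\vartheta_j$ is uniform. The frequency $k_j$ is independent of it and equals $k\in\mathbb Z$ with probability $\nu_k$ proportional to $(1+|k|/q)^{-3/2}$, where $q=q(r_j)$. The normalizing sum lies in $[2q,5q]$. Write $h=h_j$ on $[r_j,r_{j+1})$.

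Let a hidden point $x^*$ have a given prior density. Suppose that we know the $h_j$ and observe $dO=h(x^*)\,dr+d\tilde W$, where $\tilde W$ is an independent Brownian motion. The posterior density $p_r$ is proportional to the prior times $\exp(\int h\,dO-\frac12\int h^2dr)$. Write $p(G)=\int Gp$.

By the innovations theorem and the filtering equation (Liptser and Shiryaev, 2001, Chapters 7 and 8), $dW=dO-p_r(h)\,dr$ is a Brownian motion given the $h_j$, and for bounded $G$,

$$dp_r(G)=\operatorname{Cov}_{p_r}(h,G)\,dW. \tag{A.4}$$

On each step, $p_r(h)$ is a bounded Lipschitz function of the current value of $O$. The equation for $O$ therefore has a unique strong solution. So we can construct $p_r$, with the same law, from the $h_j$ and any independent Brownian motion $W$.

Let $\Psi(x)=(k^{-1}\cos2\pi kx,\ k^{-1}\sin2\pi kx)_{k\ge1}$, and let $\Psi^m$ consist of its first $m$ pairs. With $p=p_r$ and $q=q(r)$, define

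$$\phi=\operatorname{Cov}_p(h,\Psi^m),\qquad\zeta=q\iint|x-x'|\,p(x)p(x')\,dx\,dx'+\frac1q\int p^2.$$

Let $\phi_k$ be the $k$th pair of $\phi$. The bound $\|\Psi(x)-\Psi(x')\|^2\le2\pi^2|x-x'|$, together with Bessel's inequality for $(h-p(h))p$, gives

$$\int\|\Psi-p(\Psi)\|^2p\le\frac{C\zeta}q,\qquad\sum_k(1+k/q)^2\|\phi_k\|^2\le\frac{C\zeta}q. \tag{A.5}$$

**Lemma 5.** *Let $f$ be a density with values in $[\Lambda^{-1},\Lambda]$. Use the random prior $f^\theta=f+\theta(1-f)$, where $\theta=(\sin\xi)/(2\Lambda)$ and $\xi$ is an independent standard normal variable known to the observer. At each grid time,*

$$E\zeta^3\le C\Lambda^{13},\qquad E[\phi\phi']\succeq\operatorname{diag}(\kappa_kI_2),\qquad\kappa_k=c\Lambda^{-7}q^{-2}(1+k/q)^{-7/2}.$$

*The constants do not depend on $M$ or $m$.*

**Proof.** Steps 1 and 2 treat the uniform prior.

*Step 1: moments.* Condition on $x^*$. Let $\mathcal R(x)$ be the likelihood ratio of $x^*+x$ to $x^*$, and put $\Delta_j=h_j(x^*+x)-h_j(x^*)$. Integrating out the Gaussian noise gives

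$$E\mathcal R(x)^s=\prod_{r_j<r}E\exp\big(s(s-1)\Delta_j^2/2M\big).$$

Here $\Delta_j^2\le4$ and $E\Delta_j^2=E(1-\cos2\pi k_jx)$.

The tail bound $P(|k_j|>z)\le C(q(r_j)/z)^{1/2}$ gives $E\Delta_j^2\le C(q(r_j)|x|)^{1/2}$. If $q(r_j)|x|\ge1$, then $E\Delta_j^2\ge1/26$. To see this, keep only the frequencies $|k|\le\lceil q(r_j)\rceil$ and bound the Dirichlet kernel by $1/(2|x|)$. Steps of this second kind have total duration at least $\delta^{-1}\log(q|x|)-1$.

Using $e^z\le1+Cz$ on $[0,24]$ and $e^{-z}\le1-z/2$ on $[0,1]$, we obtain

$$E\mathcal R(x)^{-3}\le C\quad(q|x|\le1),\qquad E\mathcal R(x)^{1/2}\le C(q|x|)^{-10}\quad(q|x|\ge1).$$

Now $p(x^*)=1/\int\mathcal R$. Restricting this integral to $|x|\le1/(2q)$ and applying Jensen's inequality gives

$$E\Big(\int p^2\Big)^3\le E\int p^4=E\,p(x^*)^3\le Cq^3.$$

Let $\hat x$ maximize the likelihood over $\lceil q\rceil$ equally spaced points, and let $x^*+x_0$ be one of these points nearest to $x^*$. For any such point $x^*+x$ with $q|x|\ge1$, the Cauchy–Schwarz inequality gives

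$$P(\hat x=x^*+x)\le E\big(\mathcal R(x)/\mathcal R(x_0)\big)^{1/4}\le C(q|x|)^{-5}.$$

Hence $E(q|\hat x-x^*|)^3\le C$. Since $x^*$ has conditional density $p$, the triangle and Jensen inequalities give $E\zeta^3\le C$.

*Step 2: covariance.* The joint law of $(p,h)$ is rotation invariant. Thus $E[\phi\phi']$ is diagonal, with blocks $\frac12E\|\phi_k\|^2I_2$.

At a grid time, the new function $h$ is independent of $p$. By Step 1, there is an absolute constant $C_0$ such that $\zeta\le C_0$ with probability at least $1/2$. Fix such a $p$, and put

$$G=e_k-p(e_k),\qquad\varepsilon=\min(1,k/q),\qquad w=1+k/q.$$

Averaging over $h$ and using the Cauchy–Schwarz inequality, we have, for any nonzero Lipschitz function $H=\sum_jH_je_j$,

$$k^2E_h\|\phi_k\|^2=\frac12\sum_j\nu_j|p(e_j\bar G)|^2\ge\frac{|p(H\bar G)|^2}{2\sum_j|H_j|^2/\nu_j}. \tag{A.6}$$

Choose $x_1$ with $\int|x-x_1|\,p\le C_0/q$. The arc $\mathcal I=\{|x-x_1|\le2C_0/q\}$ has $p$-probability at least $1/2$. Take

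$$H(x)=G(x)\,\big(1-q\operatorname{dist}(x,\mathcal I)\big)_+.$$

Its support has length at most $C/q$, and on the support $|H|\le C\varepsilon$ and $|dH/dx|\le Cq\varepsilon w$. Since $1/\nu_j\le Cq(w^{3/2}+w^{-1/2}j^2/q^2)$, Parseval's identity bounds the denominator in Eq. (A.6) by $C\varepsilon^2w^{3/2}$.

For small $\beta>0$, the set $\{|G|\le\beta\varepsilon\}$ is contained in $k$ equally spaced arcs of length $\beta\varepsilon/k$. At most $Cw$ of them meet $\mathcal I$, so its intersection with $\mathcal I$ has length at most $C\beta/q$. As $\int p^2\le C_0q$, this intersection has $p$-probability at most $1/4$ for a suitable absolute $\beta$. Therefore

$$p(H\bar G)\ge\int_{\mathcal I}|G|^2p\ge c\varepsilon^2.$$

Eq. (A.6) now yields $E\|\phi_k\|^2\ge c(\varepsilon/k)^2w^{-3/2}\ge cq^{-2}w^{-7/2}$.

*Step 3: the prior $f^\theta$.* This prior takes values in $[1/(2\Lambda),2\Lambda]$. Let $p$ still denote the posterior for the uniform prior, and let $E_1$ be expectation in that model. Given $\theta$, the posterior for $f^\theta$ is $f^\theta p/p(f^\theta)\le4\Lambda^2p$. The law of the observations has density $p(f^\theta)\le2\Lambda$ relative to the uniform model. Step 1 therefore gives $E\zeta^3\le C\Lambda^{13}$.

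Fix a vector $z$, put $G=z'\Psi^m$, and define the quadratic polynomial

$$Q(\theta)=p(f^\theta hG)\,p(f^\theta)-p(f^\theta h)\,p(f^\theta G).$$

Then

$$E(z'\phi)^2=E_1E_\theta\big[Q(\theta)^2/p(f^\theta)^3\big].$$

Equivalence of norms on quadratic polynomials, applied to $s\mapsto Q(s/2\Lambda)$, gives $E_\theta Q(\theta)^2\ge c\Lambda^{-4}Q(1)^2$. Since $f^1=1$, we have $Q(1)=\operatorname{Cov}_p(h,G)$. Step 2 completes the proof. □

### A.4. Coupling of all lots

Choose an integer $\bar r\ge1$ with $q(\bar r)\ge m$, and take $M\ge(\bar r+1)m$. We construct an admissible $W$ on $[-2,\bar r]$ in three phases.

1. On $[-2,-1]$, the coordinates are independent. This part of $W_\ell$ generates the functions $h_j$ for lot $\ell$.
2. On $[-1,0]$, lot $\ell$ has density $p_{\ell,r}=f_\ell+\theta_\ell(r)(1-f_\ell)$, where $\theta_\ell$ is the martingale
$$\theta_\ell(r)=\frac{e^{r/2}}{2\Lambda}\sin\big(W_\ell(r)-W_\ell(-1)\big).$$
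3. On $[0,\bar r]$, the density $p_{\ell,r}$ follows Eq. (A.4), started from $p_{\ell,0}$ and driven by $W_\ell$.

For $r\ge-1$, write $dp_{\ell,r}(\Psi^m)=\phi_\ell(r)\,dW_\ell$ and $a_\ell(r)=b_\ell\otimes\phi_\ell(r)$. At each multiple of $1/M$, apply Lemma 1 to the current vectors $a_\ell$, and use the resulting correlation matrix for the next step. This defines $W$ recursively. Each $W_\ell$ is a Brownian motion and $a_\ell$ depends on $W_\ell$ alone, so Lemmas 3–5 apply.

We bound the second moment of

$$Z=\sum_\ell b_\ell\otimes\big(p_{\ell,\bar r}(\Psi^m)-f_\ell(\Psi^m)\big)=\int_{-1}^{\bar r}A(r)\,dW.$$

Within a step starting at $r_j$, we have $E\|\phi_\ell(r)-\phi_\ell(r_j)\|^2\le C/M$. This is immediate in phase 2. In phase 3, it holds because $p(h)$, $p(\Psi^m)$, and $p(h\Psi^m)$ are bounded martingales with bounded diffusion coefficients. Since $\sum_\ell\|b_\ell\|^2\le mD$, Itô's isometry, Lemma 1, and the choice of $M$ give

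$$E\|Z\|^2\le CD+\frac CM\sum_{-1\le r_j<\bar r}\int_0^\infty E\mathcal N_{r_j}(\mu)\,d\mu. \tag{A.7}$$

In phase 2, Bessel's inequality gives $\sum_kk^2\|\phi_{\ell k}\|^2\le1$. Thus $\phi_\ell\phi_\ell'\preceq\operatorname{diag}(k^{-2}I_2)$, a matrix of trace less than $4$. By Eq. (A.2) and Lemma 2, this phase contributes at most $CD$ to Eq. (A.7).

In phase 3, let $S=\sum_\ell b_\ell b_\ell'$ and $\lambda_\ell(u)=b_\ell'(I+uS)^{-1}b_\ell$. Lemma 5 gives $\bar S\succeq S\otimes\operatorname{diag}(\kappa_kI_2)$. Hence

$$\eta_\ell\le\sum_k\|\phi_{\ell k}\|^2\,\mu^{-1}\lambda_\ell(\kappa_k/\mu).$$

Put $u=1/(q^2\mu)$, and group the frequencies by $2^{i-1}\le1+k/q<2^i$. Eq. (A.5) then gives

$$\eta_\ell\le C\zeta_\ell\,qu\,\tilde\lambda_\ell(u),\qquad\tilde\lambda_\ell(u)=\sum_{i\ge1}4^{-i}\lambda_\ell\big(c\Lambda^{-7}2^{-7i/2}u\big).$$

The function $\tilde\lambda_\ell$ does not depend on $r$. By the triangle inequality in $L^2(0,\infty)$,

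$$\|\tilde\lambda_\ell\|_2\le C\Lambda^{7/2}\sum_i2^{-i/4}\|\lambda_\ell\|_2\le C\Lambda^{7/2}\|\lambda_\ell\|_2.$$

We have $g(\zeta x)\le(1+\zeta^3)g(x)$ and $g(x)=x^2\min(x,1/x)$. By Lemmas 4 and 5 and the change of variables from $\mu$ to $u$,

$$\int_0^\infty E\mathcal N_r(\mu)\,d\mu\le C\Lambda^{13}\sum_\ell\int_0^\infty\tilde\lambda_\ell(u)^2\min\Big(qu\tilde\lambda_\ell(u),\frac1{qu\tilde\lambda_\ell(u)}\Big)du,$$

where zero vectors $b_\ell$ are omitted. For every $x>0$, summing two geometric series gives

$$\frac1M\sum_j\min\Big(q(r_j)x,\frac1{q(r_j)x}\Big)\le\frac4\delta.$$

Phase 3 therefore contributes at most $C\Lambda^{20}\mathcal K(b)$. By Lemma 2, $E\|Z\|^2\le C\Lambda^{20}D$.

Finally, given $W$, draw the $x_\ell$ independently from the densities $p_{\ell,\bar r}$. By the martingale property, $x_\ell$ has density $f_\ell$. The left side of Eq. (A.1) is the sum of three terms:

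- $E\|Z\|^2$;
- the contribution of frequencies $k>m$ to the variance of the conditional mean, which is at most $Cm^{-1}\sum_\ell\|b_\ell\|^2\le CD$ by Lemma 3(a);
- the expected conditional variance, which is at most $C\Lambda^{13}q(\bar r)^{-1}\sum_\ell\|b_\ell\|^2\le C\Lambda^{13}D$ by Eq. (A.5) and Lemma 5.

This proves Eq. (A.1).

### A.5. Execution times

Let $F^{-1}$ be the quantile function of $F$. Give each lot $\ell$ of stock $i$ the vector $b_i$ and the density $f_\ell(x)=(dF_i/dF)(F^{-1}(2|x|))$. Execute it at time $F^{-1}(2|x_\ell|)$, which has distribution $F_i$. Then $B(n(t)-y(t))=\mathcal E(F(t))$, where, in $L^2(0,1)$,

$$\begin{aligned}\mathcal E(s)&=\sum_\ell b_\ell\big(1_{\{2|x_\ell|\le s\}}-P(2|x_\ell|\le s)\big)\\&=\sum_{k\ge1}\frac{2\sin\pi ks}{\pi k}\sum_\ell b_\ell\big(\cos2\pi kx_\ell-E\cos2\pi kx_\ell\big).\end{aligned}$$

The image of $\alpha(t)\,dt$ under $F$ has density at most $\Lambda$. Indeed, $\{t:a<F(t)\le b\}$ is an interval whose interior has $dF$-measure at most $b-a$. Hence $L(n)\le\Lambda\int_0^1\|\mathcal E(s)\|^2ds$. Parseval's identity and Eq. (A.1) complete the proof. □

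## Appendix B. Proof of Proposition 2

The upper bound is Proposition 1. For the lower bound, number the stocks in their order of selection and put $z=y-n$. The Gram–Schmidt decomposition, used in the same way in the nearest-plane rounding of Babai (1986), gives

$$z'\Sigma z=\sum_{j:\,d_j>0}d_j\Big(z_j+\sum_{i>j}\beta_{ji}z_i\Big)^2,\qquad|\beta_{ji}|\le1.$$

Take $v_j=Q^{N+1-j}$ for an integer $Q\ge2$. Then $\sum_{i>j}v_i\le\varepsilon v_j$ with $\varepsilon=1/(Q-1)$.

Fix $j$ and any schedule. As in Section A.5, the image of $\alpha(t)\,dt$ under $F_j$ has a density $\psi\le\Lambda^2$. Consider the time intervals $\{t:k\le v_jF_j(t)<k+1\}$, each of $\alpha$-measure at most $\Lambda^2/v_j$.

On all but at most $\varepsilon v_j$ of these intervals, every $n_i$ with $i>j$ is constant. On such an interval, $dF_i\le\Lambda^2dF_j$ shows that $\sum_{i>j}\beta_{ji}z_i$ stays within $\Lambda^2\varepsilon$ of a constant $c_k$. Set $c_k=0$ on the remaining intervals. Since $n_j$ is an integer and $\operatorname{dist}(\cdot,\mathbb Z)^2$ is 1-Lipschitz,

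$$\begin{aligned}\int_0^T\Big(z_j+\sum_{i>j}\beta_{ji}z_i\Big)^2\alpha\,dt&\ge\int_0^1\operatorname{dist}\big(v_js+c_{\lfloor v_js\rfloor},\mathbb Z\big)^2\psi(s)\,ds-2\Lambda^2\varepsilon\\&\ge\frac1{12}-\|\psi-\bar\psi\|_1-2\Lambda^2\varepsilon,\end{aligned}$$

where $\bar\psi$ averages $\psi$ over consecutive intervals of length $1/v_j$. The last expression does not depend on the schedule and tends to $1/12$ as $Q\to\infty$. Multiplying by $d_j$ and summing proves the claim. □

## Appendix C. Proof of Proposition 3

Any vectors $a_\ell$ admit signs with

$$\Big\|\sum_\ell\pm a_\ell\Big\|^2\le CD(a). \tag{C.1}$$

To see this, apply Eq. (A.1) with uniform densities and take the signs of $\sin2\pi(x_\ell-U)$, where $U$ is independent and uniform. The Fourier coefficients of the square wave are $O(1/k)$, so Eq. (C.1) holds in expectation.

Join $0$ to $y(0)$ and fill the jumps of $y$ by line segments. Let $y^k$ $(k=0,\dots,m)$ be the point of this monotone path with coordinate sum $k$, and put $k(t)=\lfloor\sum_iy_i(t)\rfloor$. Replacing $y(t)$ by $y^{k(t)}$ changes $By(t)$ by at most $\max_i\|b_i\|\le\sqrt D$. Rounding all coordinates down to multiples of $2^{-P}$, where $2^P\ge N$, changes it by at most another $\sqrt D$.

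Let $\omega$ be the distribution of $k(t)$ under $\alpha(t)\,dt$. Cover $\{0,\dots,m\}$ by $h\le C\log(2m)$ levels of dyadic intervals. Every interval $\mathcal I$ is a disjoint union of at most $2h$ of these. As operators on $L^2(\omega)$, therefore,

$$1_{\mathcal I}1_{\mathcal I}'\preceq\Omega:=2h\sum_{\mathcal J\text{ dyadic}}1_{\mathcal J}1_{\mathcal J}',\qquad\operatorname{tr}\Omega=2h^2.$$

We now remove binary digits as in Lovász et al. (1986). Suppose that all coordinates are multiples of $2^{-p}$, with $p\ge1$. For each stock $i$, divide the indices $k$ at which its coordinate is an odd multiple into maximal intervals $\mathcal I$. On each interval, add $2^{-p}$ or subtract $2^{-p}$. Any choice preserves monotonicity and the endpoints $0$ and $v$.

By Lemma 2 and Eq. (C.1), applied to the vectors $b_i\otimes1_{\mathcal I}$, some choice changes the image of the path under $B$ by at most $C2^{-p}h\sqrt D$ in $L^2(\omega)$. Doing this for $p=P,\dots,1$ produces an integer path. Evaluated at $k(t)$, it is a schedule with $L(n)^{1/2}\le Ch\sqrt D$. □

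## Appendix D. Proof of Proposition 4

Three price factors will confine most lots to their own auction or the close. The remaining factors will be random, and a determinant estimate will rule out all such schedules. Determinant lower bounds for rounding go back to Lovász et al. (1986); see also Matoušek et al. (2020).

*Construction.* For a large integer $s$, put $h=24s$, $K=s2^h$, and $N=K^4$. Thus $\log N$ has order $s$. Divide the stocks into $K$ groups of size $K^3$. The curve of a stock in group $j$ has mass $1/2$ at the $j$th auction, held at time $(j-1)/K$, and mass $1/2$ at time $1$.

The vector of such a stock begins with $(1,j/K,j^2/K^2)$. It continues with blocks $p=0,\dots,h-1$. Block $p$ has $N_p=K^32^p$ coordinates, each equal to $1/N_p$ times a standard normal variable. All these variables are independent.

With probability at least $1-Nhe^{-K^3/8}$, block $p$ of every vector has squared norm at most $2/N_p$, for every $p$. On this event, $\|b_i\|\le2$. Lemma 2, with $\delta_j=4$ for the first three coordinates and $\delta_j=4/N_p$ in block $p$, gives

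$$D\le10(12+4h)\le Cs. \tag{D.1}$$

*Counting schedules.* The target is constant between auctions. We may therefore take the schedule to be constant there too, by keeping its best value on each such interval. Let $z^j=n-y$ after auction $j$, and put $z^0=0$. Then

$$L(n)=\frac1K\sum_{j=1}^K\|Bz^j\|^2.$$

Call an execution *foreign* if it occurs at the auction of another group. The vector $(j^2/K^2,-2j/K,1,0,\dots,0)$ has norm less than $3$. Its inner product with the vector of a stock in group $j'$ is $(j-j')^2/K^2$. Hence auction $j$ has at most $3K^2(\|Bz^j\|+\|Bz^{j-1}\|)$ foreign executions.

If $L(n)\le s^2$, there are at most $6K^3s$ foreign executions in total. The class of schedules satisfying this last restriction does not depend on the normal variables. For large $s$, its size is at most

$$2^N(NK+1)^{6K^3s}\le e^N. \tag{D.2}$$

*A fixed schedule.* Put $G=K^{-1}\sum_jz^j(z^j)'$. Fix a block $p$, and put $w=s2^p$ and $k=K/w\ge2$. For an offset $o\in\{1,\dots,w\}$, consider the $k-1$ columns $z^{o+aw}$, $a=1,\dots,k-1$.

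For each $a$, select a stock whose group lies in $(o+(a-1)w,\,o+aw]$. There are $(sN_p)^{k-1}$ such selections. Twice the resulting square submatrix has integer entries and is triangular with unit diagonal modulo 2. The submatrix therefore has determinant at least $2^{-(k-1)}$ in absolute value. By the Cauchy–Binet formula, the Gram determinant of the $k-1$ columns is at least $(sN_p/4)^{k-1}$.

The matrix $G$ dominates the average over $o$ of $k^{-1}\sum_az^{o+aw}(z^{o+aw})'$. Concavity of the log-determinant and Minkowski's determinant inequality give

$$\log\det(I+tG)\ge(k-1)\log\Big(1+\frac{tsN_p}{4k}\Big).$$

Take $\beta=2N/s^2$ and $t=2\beta/N_p^2$. Since $kN_p=N/s$, the right side equals $(k-1)\log2\ge(k/2)\log2$. The Gaussian Laplace transform now yields

$$Ee^{-\beta L(n)}\le\prod_p\det\big(I+2\beta N_p^{-2}G\big)^{-N_p/2}\le\exp\Big(-\frac{hN\log2}{4s}\Big)\le e^{-4N}.$$

Thus $P(L(n)\le s^2)\le e^{-2N}$. By Eq. (D.2), some realization satisfies Eq. (D.1), $\|b_i\|\le2$, and $L^*\ge s^2$. For it, $L^*\ge cD\log N$.

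*Assumption 3.* Put $F(t)=\frac12\big(t+N^{-1}\sum_iF_i(t)\big)$, and replace each $F_i$ by $(1-1/N)F_i+F/N$. Assumption 3 then holds with $\Lambda=2N$. The path $By$ moves by at most $2$, so the new basket has $L^*\ge(s-2)^2\ge cD\log N$. □

## References

Abbasi-Yadkori, Y., Pál, D., Szepesvári, C., 2011. Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems* 24.

Abbasi-Zadeh, S., Bansal, N., Guruganesh, G., Nikolov, A., Schwartz, R., Singh, M., 2018. Sticky Brownian rounding and its applications to constraint satisfaction problems. arXiv:1812.07769.

Babai, L., 1986. On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica* 6, 1–13.

Banaszczyk, W., 2012. On series of signed vectors and their rearrangements. *Random Structures & Algorithms* 40, 301–316.

Bansal, N., 2018. On a generalization of iterated and randomized rounding. arXiv:1811.01597.

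Busseti, E., Boyd, S., 2015. Volume weighted average price optimal execution. arXiv:1509.08503.

Chobanyan, S., 1994. Convergence a.s. of rearranged random series in Banach space and associated inequalities. In: *Probability in Banach Spaces* 9, pp. 3–29.

Dutta, K., Jha, A.V., Jiang, H., 2026. Near-optimal constructive bounds for $\ell_2$ prefix discrepancy and Steinitz problems via affine spectral independence. arXiv:2604.13355.

Eldan, R., 2013. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis* 23, 532–569.

Frei, C., Westray, N., 2015. Optimal execution of a VWAP order: a stochastic control approach. *Mathematical Finance* 25, 612–639.

Guéant, O., Royer, G., 2014. VWAP execution and guaranteed VWAP. *SIAM Journal on Financial Mathematics* 5, 445–471.

Ibragimov, I.A., Has'minskii, R.Z., 1981. *Statistical Estimation: Asymptotic Theory*. Springer.

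Konishi, H., 2002. Optimal slice of a VWAP trade. *Journal of Financial Markets* 5, 197–221.

Kulkarni, J., Reis, V., Rothvoss, T., 2023. Optimal online discrepancy minimization. arXiv:2308.01406.

Liptser, R.S., Shiryaev, A.N., 2001. *Statistics of Random Processes I*, 2nd ed. Springer.

Lovász, L., Spencer, J., Vesztergombi, K., 1986. Discrepancy of set-systems and matrices. *European Journal of Combinatorics* 7, 151–160.

Matoušek, J., Nikolov, A., Talwar, K., 2020. Factorization norms and hereditary discrepancy. *International Mathematics Research Notices* 2020, 751–780.

McCulloch, J., Kazakov, V., 2007. Optimal VWAP trading strategy and relative volume. Research Paper 201, Quantitative Finance Research Centre, University of Technology Sydney.

Mitchell, D., Białkowski, J., Tompaidis, S., 2020. Volume-weighted average price tracking: a theoretical and empirical study. *IISE Transactions* 52.

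OpenAI, 2026. The Euclidean Steinitz–Bergström theorem. Preprint, github.com/openai/math.

Saunderson, J., Chandrasekaran, V., Parrilo, P.A., Willsky, A.S., 2012. Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. arXiv:1204.1220.
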